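# Determinant-Free Gibbs Sampling for Variance-Component Models: Convergence Bounds That Do Not Depend on the Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian variance-component models are usually sampled by treating the random effects as missing data, and the resulting chains can be arbitrarily slow on unfavorable designs. We observe that the parameter-expanded coordinate descent of Mathur, Moka and Botev is an EM-type algorithm for a different augmentation, and we analyze the associated Gibbs sampler with exact conditional draws. Suppose that the data follow the model with fixed positive variance components, and fix a proper log-concave prior. We prove that, with any prescribed probability below one, the spectral gap is at least a constant that depends on neither the sample size $n$ nor the design. The burn-in from any fixed point of positive prior density is $O(\ln^2 n)$. As the effective rank of the design grows, the bound on the convergence rate tends to $1/2$, which is the exact limit for exponential priors. For uniform priors on a fixed positive interval, this bound allows the number of components to grow almost linearly with the effective rank. For an arbitrary proper prior, we obtain a design-free polynomial rate from warm starts, on average over the prior predictive distribution.

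**Keywords:** linear mixed models; data augmentation; spectral gap; convergence complexity

## 1. Introduction

Variance-component models divide the variability of a response among several sources. They are a standard tool in genetics, longitudinal studies, spatial statistics and inverse problems.

We observe a response $y\in\mathbb R^n$ with distribution $\mathcal N(0,\Omega)$, where
$$\Omega=\Omega(\gamma)=\sum_{i=0}^m\gamma_iV_i,\qquad \gamma\in(0,\infty)^d,\quad d=m+1 .$$
The matrices $V_i$ are known and positive semi-definite, and $V_0$ is non-singular. We call $(n,V_0,\dots,V_m)$ the *design*. Fixed effects with a flat prior can be integrated out, which gives the restricted likelihood and a model of the same form [1,2]. Under a proper prior density $e^{-W}$, the posterior is
$$\pi(\gamma)\propto(\det\Omega)^{-1/2}\exp\{-\tfrac12y^\top\Omega^{-1}y-W(\gamma)\}.\tag{1}$$

The determinant is expensive to evaluate. It also destroys log-concavity, and the likelihood can have several modes [1,3]. For maximum likelihood, Mathur, Moka and Botev [1] replace the log-determinant by its tangent at a second covariance matrix $\widetilde\Omega$. Their parameter-expanded coordinate descent (PX-CD) then works with the convex function
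$$y^\top\Omega^{-1}y+\operatorname{tr}(\widetilde\Omega^{-1}\Omega).\tag{2}$$
They compare its good performance with that of parameter-expanded data augmentation (PX-DA) [4]. This suggests asking whether an augmentation lies behind (2), and whether it has a guarantee that the usual augmentations lack.

Such an augmentation exists, because (2) is the mean of $y^\top\Omega^{-1}y+\phi^\top\Omega\phi$ when $\phi\sim\mathcal N(0,\widetilde\Omega^{-1})$. The variable $\phi$ is the pseudofermion of lattice field theory. Ellam, Strathmann, Girolami and Murray [5] proposed it for determinant-free sampling in Gaussian models, and Kielstra and Lindsey [6] developed it for Gaussian processes. The augmentation is due to these authors. Our contribution is its convergence theory.

There is a large literature on the convergence of Gibbs samplers for mixed models. Román and Hobert [7] prove geometric ergodicity for general designs, without a rate that is uniform in the design. Uniform bounds are known under structural assumptions. Jin and Hobert [8] treat a single grouping factor with rapidly growing groups, and Ascolani and Zanella [9] treat two-level models with many exchangeable groups. In other regimes the usual samplers slow down without limit [10,11]. The sampler studied here is also an instance of the log-Laplace proximal sampler [12], whose rate Gu, Shi and Tian [13] bound under a Poincaré inequality for the target. We do not know of an earlier design-free inequality of that kind for (1).

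In this paper, we prove three results for the determinant-free Gibbs sampler (DF-GS).

* **Every design (Theorem 1).** Let the data follow the model at a positive $\gamma^*$, and let the prior satisfy a growth condition. The condition holds for every proper log-concave density that is positive at $\gamma^*$. With probability $1-\delta$, the spectral gap is at least a constant depending only on $m$, $\gamma^*$, the prior and $\delta$. The burn-in from a fixed point is $O(\ln^2n)$. We assume nothing about balance, rank, conditioning or identifiability.
* **Informative designs (Theorem 2).** For log-concave priors and designs of large effective rank $r$, the rate is at most $1/2+\eta$. For independent uniform priors on a fixed positive interval, this holds for $m$ up to a constant multiple of $r/\ln^3r$. The constant $1/2$ is sharp (Corollary 1).
* **Every prior (Theorem 3).** For any proper prior and fixed $m$, the sampler converges from a warm start at a design-free polynomial rate, on average over data from the Bayesian model.

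To our knowledge, Theorem 1 is the first spectral-gap bound for a variance-component Gibbs sampler that is uniform over all designs.

Section 2 reviews the usual augmentations and gives a design on which they fail. Section 3 describes DF-GS and proves Theorem 1. Sections 4 and 5 treat informative designs and general priors. Appendix A proves the uniform estimates on the data.

## 2. Basic Data Augmentation

### 2.1. Implementation

Write $V_i=Z_iZ_i^\top$ and $y=\sum_{i\ge1}Z_ib_i+\varepsilon$, where $b_i\sim\mathcal N(0,\gamma_iI)$. The centered sampler alternates between $b$ given $\gamma$ and $\gamma$ given $b$. The non-centered sampler uses the standardized effects $b_i/\sqrt{\gamma_i}$ in place of $b_i$. Interweaving [14] and the rescaling version of PX-DA combine moves of both kinds.

### 2.2. Convergence

Consider a sampler that draws a latent variable $\phi$ given $\gamma$, and then $\gamma$ given $\phi$. Its kernel $K$ on $\gamma$ is self-adjoint and positive semi-definite on $L^2(\pi)$. The *rate* $\rho$ is the norm of $K$ on functions of mean zero. The spectral gap is [15]
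$$1-\rho=\inf_h\frac{\mathbb E\operatorname{Var}(h(\gamma)\mid\phi)}{\operatorname{Var}_\pi h}.\tag{3}$$
Bounded functions are dense in $L^2(\pi)$, so the spectral theorem gives
$$\langle h,K^th\rangle_\pi=O(\lambda^t)\ \text{ for each bounded $h$ of mean zero}\quad\Longrightarrow\quad\rho\le\lambda.\tag{4}$$

The following example combines the two failure mechanisms studied in [10].

**Example 1** (Failure of the Usual Augmentations). *Let $m=1$, $V_0=I$ and $V_1=\operatorname{diag}(v_1,\dots,v_n)$, where $v_1=n$ and $v_j=1/n$ for $j>1$. Take $Z_1=V_1^{1/2}$, and draw $\gamma$ from the uniform prior on $[1,2]^2$. Write $b$ for the random effects and $z=b/\sqrt{\gamma_1}$.*

*The derivative of the log-likelihood in $\gamma_1$ is uniformly bounded in absolute value by*
$$\frac12\sum_j\frac{v_j}{1+v_j}\Big(1+\frac{y_j^2}{1+v_j}\Big),$$
*which has mean at most $3$. Hence $\operatorname{Var}(\gamma_1\mid y)$ stays away from zero in probability. However, both $\|b\|^2/n$ and $y_1^2/(nz_1^2)$ converge in probability to $\gamma_1$. Therefore $\mathbb E\operatorname{Var}(\gamma_1\mid y,b)\to0$ and $\mathbb E\operatorname{Var}(\gamma_1\mid y,z)\to0$.*

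*At stationarity, a posterior-preserving move that fixes $\gamma_1$, $b$ or $z$ thus changes $\gamma_1$ by $o(1)$ in mean square. For any sampler made of a bounded number of such moves, the lag-one autocorrelation of $\gamma_1$ tends to one in probability.*

## 3. Determinant-Free Gibbs Sampling

Let $p_\gamma$ and $q_\gamma$ be the densities of $\mathcal N(0,\Omega)$ and $\mathcal N(0,\Omega^{-1})$. The determinants cancel in $\pi(\gamma)q_\gamma(\phi)$, which is proportional to $e^{-\Phi(\gamma)}$ with
$$\Phi(\gamma)=F(\gamma)+\tfrac12\phi^\top\Omega\phi+W(\gamma),\qquad F(\gamma)=\tfrac12y^\top\Omega^{-1}y.$$

**Algorithm 1** DF-GS for $\pi$.

1. Choose $\gamma$ in $\Gamma=\{W<\infty\}$.
2. Draw $\phi\sim\mathcal N(0,\Omega(\gamma)^{-1})$.
3. Draw $\gamma$ from the density proportional to $e^{-\Phi}$, and return to Step 2.

Take $W=0$, and replace Step 2 by an expectation and Step 3 by a cycle of coordinate minimizations. The result is PX-CD, which is therefore an ECM algorithm [16] for this augmentation.

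Step 2 requires one linear solve, $\Omega\phi=\sum_i\sqrt{\gamma_i}Z_i\xi_i$ with independent standard normal $\xi_i$. Each evaluation of $\Phi$ and its gradient requires one more. For a log-concave prior, $\Phi$ is convex for every $y$ and $\phi$, so Step 3 is a $d$-dimensional log-concave sampling problem [17]. Our results count iterations and assume exact draws. An error of $\zeta$ in total variation per iteration adds at most $t\zeta$ to the error after $t$ iterations.

The kernel is $K(\gamma,d\gamma')=k(\gamma,\gamma')\pi(d\gamma')$, where
$$k(\gamma,\gamma')=\int\frac{q_\gamma q_{\gamma'}}{\bar q}\,d\phi,\qquad \bar q=\int q_\gamma\,\pi(d\gamma).$$
Let $\beta(\gamma,\gamma')=-\ln\int\sqrt{p_\gamma p_{\gamma'}}$ be the Bhattacharyya distance. The first lemma shows that the chain moves freely between parameters that the data cannot distinguish.

**Lemma 1.** *For every prior, $k(\gamma,\gamma')\ge e^{-2\beta(\gamma,\gamma')}$.*

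**Proof.** Since $\int\bar q=1$, the Cauchy–Schwarz inequality gives $k\ge(\int\sqrt{q_\gamma q_{\gamma'}})^2$. If $\ell_1\ge\dots\ge\ell_n$ are the logarithms of the eigenvalues of $\Omega(\gamma)^{-1}\Omega(\gamma')$, then
$$\beta(\gamma,\gamma')=\tfrac12\sum_j\ln\cosh(\ell_j/2).\tag{5}$$
Inverting both matrices only changes the signs of the $\ell_j$. Hence $\int\sqrt{q_\gamma q_{\gamma'}}=e^{-\beta}$. □

### 3.1. The Prior and the Data

In Sections 3 and 4, we assume that $y\sim\mathcal N(0,\Omega_*)$, where $\Omega_*=\Omega(\gamma^*)$ and $\gamma^*\in(0,\infty)^d$. Define
$$w(\gamma)=\max_i\frac{\gamma_i}{\gamma_i^*},\qquad\chi(\gamma)=\max_i\max\Big\{\frac{\gamma_i}{\gamma_i^*},\frac{\gamma_i^*}{\gamma_i}\Big\}.$$
We assume that, for some $B\ge1$,
$$W(\gamma)-W\big(\gamma+\epsilon(\gamma^*-\gamma)\big)\ge\epsilon\Big(\frac{w(\gamma)}B-B\Big)\qquad\text{for all }\gamma\in\Gamma,\ 0<\epsilon\le\tfrac12.\tag{P}$$

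This condition does not involve the design. It holds for every proper log-concave prior with $\gamma^*\in\Gamma$, because the left side is then at least $\epsilon(W(\gamma)-W(\gamma^*))$ and $W$ grows at least linearly. For the uniform prior on a box $[g_0,g_1]^d$ containing $\gamma^*$, with $g_0>0$, we can take $B=\sqrt{g_1/g_0}$. By integration along rays, (P) also holds when $\Gamma\ni\gamma^*$ is bounded and convex, $W$ is smooth on $\Gamma$, and $(\gamma-\gamma^*)^\top\nabla W$ is bounded below. This includes inverse-gamma priors truncated from above.

The algorithm is unchanged if we replace $y$ by $\Omega_*^{-1/2}y$ and each $V_i$ by $\Omega_*^{-1/2}V_i\Omega_*^{-1/2}$. In the proofs, we therefore take $\Omega_*=I$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. In the lemmas and proofs, $C$ denotes a constant that may change between occurrences, and it is absolute unless a dependence is indicated.

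Let $\mathcal L=\operatorname{span}\{V_0,\dots,V_m\}$. To each $\gamma$ we attach
$$A=\Omega-I\in\mathcal L,\qquad E=\Omega^{-1}-I,$$
$$f=\|E\|_F,\qquad R=1+\|E\|,\qquad N=\|Ey\|,\qquad D=\operatorname{tr}E+\ln\det\Omega.$$
Primes denote the same quantities at $\gamma'$. The number $D/2$ is the Kullback–Leibler divergence $\mathrm{KL}(p_{\gamma^*}\|p_\gamma)$. Also, $D$ is the sum of $\psi(x)=x-\ln(1+x)$ over the eigenvalues $x>-1$ of $E$, and
$$\tfrac14\min(x^2,|x|)\le\psi(x)\le(1+\ln M)\min(x^2,|x|).\tag{6}$$
The upper bound requires $M\ge1$ and $1+x\ge1/M$.

We use the inequalities of Laurent and Massart [18]. For $Q\succeq0$ and standard normal $\xi$, each of the bounds
$$-2\|Q\|_F\sqrt u\ \le\ \xi^\top Q\xi-\operatorname{tr}Q\ \le\ 2\|Q\|_F\sqrt u+2\|Q\|u\tag{7}$$
fails with probability at most $e^{-u}$.

Fix $\delta\in(0,1)$. For $M\in\{4,8,16,\dots\}$, put
$$\Gamma_M=\{\gamma:1+f\le M,\ \|\Omega\|\le M\},\qquad L=d\ln(dM/\delta).$$

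**Lemma 2.** *With probability at least $1-\delta/2$ over $y$, the following hold for all $M$ and all $\gamma\in\Gamma_M$:*

*(a) $y^\top Ey\ge\operatorname{tr}E-C(f\sqrt L+L)$;*

*(b) $|N-f|\le CR\sqrt L$;*

*(c) $D\le C(\ln M)(N^2+f\sqrt L+L)$;*

*(d) $R\le C_{d,\delta}(\ln M)^{2d+5}(1+N)$.*

The proof is in Appendix A. Part (d) says that $\Omega$ cannot become nearly singular in a direction that the data miss. It is the reason that no conditioning assumption is needed. We now fix a response $y$ in the event of Lemma 2.

### 3.2. Drift

Define
$$U=D+\frac{N^2}3+\frac wB,\qquad S_v=\{\gamma\in\Gamma:U(\gamma)\le v\},\quad v\ge2.$$
On $S_v$, inequality (6) gives $f\le2\sqrt v+4v\le6v$, and $\|\Omega\|\le w\le Bv$. Hence $S_v\subset\Gamma_M$ for the power of two $M\in[7Bv,14Bv)$. We use this $M$, and the corresponding $L$, at level $v$. Let $f_v$ and $R_v$ be the suprema of $f$ and $R$ on $S_v$.

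The next lemma is the central estimate. Up to an error term, it bounds the whole of $U$ at the new point by the single term $D$ at the old point.

**Lemma 3.** *Let $\gamma\in S_v$, $\gamma'\sim K(\gamma,\cdot)$ and $u\ge1$. Then*
$$\mathbb P\big(D(\gamma)+\mathcal E<U(\gamma')\le v\big)\le4e^{-u},\qquad\mathcal E=C\big(B+L+R_vu+f_v\sqrt{L+u}\big).$$

**Proof.** We first move $\gamma'$ slightly towards the truth. Put $\epsilon=1/(2R_v)$ and $\gamma''=\gamma'+\epsilon(\gamma^*-\gamma')$. A change of variables gives
$$\mathbb E\big[e^{\Phi(\gamma')-\Phi(\gamma'')}\mid\phi\big]\le(1-\epsilon)^{-d}\le e^{2d\epsilon}.$$
Thus $\Phi(\gamma')-\Phi(\gamma'')\le u+2d\epsilon$, except with probability $e^{-u}$. Diagonalizing $E'$ shows that
$$\Omega(\gamma')^{-1}-\Omega(\gamma'')^{-1}=\epsilon E'+\epsilon(1-\epsilon)E'^2(I+\epsilon E')^{-1}.$$
If $\gamma'\in S_v$, the right side is at least $\epsilon E'+\epsilon E'^2/3$. Using (P) and multiplying by $2/\epsilon$, we obtain
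$$y^\top E'y+\frac{N'^2}3+\phi^\top A'\phi+\frac{2w'}B\le2B+4d+4R_vu.\tag{8}$$

We next bound $\phi^\top A'\phi$ from below. The bound must be uniform in $\gamma'$, because $\gamma'$ depends on $\phi$. Write $\phi=\Omega^{-1/2}\xi$. On the space $\Omega^{-1/2}\mathcal L\Omega^{-1/2}$, with the Frobenius norm, consider the convex function
$$\Delta(X)=\xi^\top X\xi-\ln\det(I+X),$$
which we set to $+\infty$ unless $I+X\succ0$. For each $X$, we have $\mathbb Ee^{-\Delta(X)/2}\le1$. Hence the average of $e^{-\Delta/2}$ over the ball of radius $2M^3$ is at most $e^u$, except with probability $e^{-u}$.

Let $Y$ be uniform on the ball of radius $1/2$. Linear terms average to zero, so
$$\mathbb E_Y\Delta(Y)=\mathbb E_Y[\operatorname{tr}Y-\ln\det(I+Y)]\le\tfrac14.$$
For $\|X\|_F\le2M^3$, the point $(X+Y)/2$ is uniform on a ball of radius $1/4$ inside the large ball. Convexity and Jensen's inequality give
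$$e^{-\Delta(X)/4-1/16}\le\mathbb E_Ye^{-\Delta((X+Y)/2)/2}\le(8M^3)^de^u.$$
On $\Gamma_M$, we have $\|A\|_F=\|\Omega E\|_F\le M^2$ and $\|\Omega^{-1}\|\le M$. We may therefore take $X=\Omega^{-1/2}(A'-A)\Omega^{-1/2}$, which yields
$$\phi^\top(A'-A)\phi\ge\ln\det\Omega'-\ln\det\Omega-C(u+L).$$

Finally, apply (7) to the positive and negative parts of $E$. Except with probability $2e^{-u}$,
$$\phi^\top A\phi=-\xi^\top E\xi\ge-\operatorname{tr}E-C(f\sqrt u+Ru).$$
Adding the last two displays and Lemma 2(a) at $\gamma'$ gives
$$y^\top E'y+\phi^\top A'\phi\ge D'-D-C\big(L+R_vu+f_v\sqrt{L+u}\big).$$
Substitution in (8) proves the lemma. □

**Lemma 4.** *Let $0<a\le1/2$ and $\Theta=\exp(U^{1/5})$. There is $v_0=v_0(d,B,\delta,a)\ge2$ such that:*

*(i) $K\Theta\le a\max\{\Theta,\exp(v_0^{1/5})\}$ on $\Gamma$.*

*(ii) For $v\ge v_0$, $\gamma\in\Gamma$ and $t\ge C\ln^2(2nd\chi(\gamma)/\delta)$, both $K^t(\gamma,\{U>v\})$ and $\pi(U>v)$ are at most $\exp(-2v^{1/5})$.*

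*If $\Omega(\gamma)\succeq\Omega_*/\kappa$ on $\Gamma$ for some $\kappa\ge1$, we can take $v_0=C_{\kappa,\delta,a}(d+B)\ln^3(d+B)$.*

**Proof.** We take $v\ge d+B$, so that $\ln M\le C\ln v$ and $L\le C_\delta d\ln v$. Let $\mathcal E(v)$ be the error in Lemma 3 with $u=v^{1/3}$.

On $S_v$, we have $N\le\sqrt{3v}$. By Lemma 2(b,d), both $R_v$ and $f_v$ are at most $C_{d,\delta}\sqrt v(\ln v)^{2d+6}$. Hence
$$\mathcal E(v)\le C_{d,B,\delta}\,v^{5/6}(\ln v)^{2d+7}.$$
Under the additional assumption, $R_v\le1+\kappa$, and Lemma 2(b) gives instead
$$\mathcal E(v)\le C_{\kappa,\delta}\big(B+d\ln v+v^{2/3}+\sqrt{vd\ln v}\big).$$
In either case, a choice of $v_0$ of the stated form makes $\mathcal E(v)$ smaller than any prescribed multiple of $v/\ln v$ for all $v\ge v_0$. Below, we also take $v_0$ larger than a constant depending only on $a$.

On $S_v$, we have $N^2/3\le v-D$. Rearranging Lemma 2(c) gives
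$$D\le v-\frac{3c_0v}{\ln v}+f_v\sqrt L+L$$
for an absolute $c_0\in(0,1/4)$. Choose $v_0$ so that $\mathcal E(v)\le c_0v/(2\ln v)$ for $v\ge v_0$. Then $D\le v-2c_0v/\ln v$ on $S_v$. It follows that
$$D+\mathcal E(2v)\le v-\frac{c_0v}{\ln v},\qquad D+\mathcal E(2^jv)\le2^{j-1}v\quad(j\ge2).$$
Applying Lemma 3 at all levels $2^jv$, $j\ge1$, we obtain, for $\gamma\in S_v$,
$$\mathbb P\Big(U(\gamma')>v-\frac{c_0v}{\ln v}\Big)\le4\sum_{j\ge1}e^{-(2^jv)^{1/3}}\le e^{-v^{1/4}}.\tag{9}$$

For (i), take $v=\max\{U(\gamma),v_0\}$ and use (9) at the levels $2^jv$, $j\ge0$. This gives
$$K\Theta(\gamma)\le\exp\Big(v^{1/5}-\frac{c_0v^{1/5}}{5\ln v}\Big)+\sum_{j\ge0}\exp\big((2^{j+1}v)^{1/5}-(2^jv)^{1/4}\big)\le a\exp(v^{1/5}).$$

For (ii), define an increasing sequence by $x_0=v$ and $x_j=x_{j+1}-c_0x_{j+1}/\ln x_{j+1}$. Then $x_{j+1}\ge x_j+1$ and $\ln^2x_{j+1}\ge\ln^2x_j+c_0$. At the starting point, $D\le n\chi$, $f\le\sqrt n\chi$ and $R\le2\chi$. Lemma 2(b) then gives $U(\gamma)\le(2nd\chi/\delta)^C$. Thus $\gamma\in S_{x_t}$ for the stated values of $t$. Using (9) successively at $x_t,\dots,x_1$,
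$$K^t(\gamma,\{U>v\})\le\sum_{j\ge1}e^{-(v+j)^{1/4}}\le e^{-2v^{1/5}}.$$
The bound for $\pi$ follows by starting the chain from $\pi$ and letting $t\to\infty$. □

### 3.3. Convergence on Every Design

**Theorem 1** (Design-Free Spectral Gap). *Let $y\sim\mathcal N(0,\Omega(\gamma^*))$ with $\gamma^*\in(0,\infty)^d$, let the prior be proper and satisfy (P), and let $\delta\in(0,1)$. There are constants $C_0<\infty$ and $\rho_0<1$, depending only on $(m,B,\delta)$, with the following property. For every design, with probability at least $1-\delta$, we have $\rho\le\rho_0$ and*
$$\|K^{t_0+t}(\gamma,\cdot)-\pi\|_{TV}\le C_0\rho_0^{\,t},\qquad t_0=\lceil C_0\ln^2(2n\chi(\gamma))\rceil,$$
*simultaneously for all $\gamma\in\Gamma$ and $t\ge0$.*

**Proof.** We use Harris' theorem in the following form [19]. Suppose that $\Theta\ge1$ and $K\Theta\le\Theta/2+b$. Suppose also that $K(\gamma,\cdot)\ge\alpha\nu$ on $\{\Theta\le5b\}$, for some $\alpha>0$ and a probability measure $\nu$. Then
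$$\|K^t(\gamma,\cdot)-\pi\|_{TV}\le C_1\rho_0^{\,t}\,\Theta(\gamma),\tag{10}$$
where $C_1$ and $\rho_0<1$ depend only on $b$ and $\alpha$.

Lemma 4(i) with $a=1/2$ gives the drift condition, with $b=\exp(v_0^{1/5})$. Jensen's inequality under $p_{\gamma^*}$ gives
$$\int\sqrt{p_\gamma p_{\gamma'}}\ge e^{-(D+D')/4}.$$
Write $\{\Theta\le5b\}=S_v$, where $v\ge v_0$. By Lemma 1, $K(\gamma,\cdot)\ge e^{-v}\pi(\cdot\cap S_v)$ for $\gamma\in S_v$. By Lemma 4(ii), $\pi(S_v)\ge1/2$. Hence (10) holds with constants depending only on $(m,B,\delta)$.

Lemma 4(ii) also shows that $\Theta$ has mean at most $b+1$ under both $K^{t_0}(\gamma,\cdot)$ and $\pi$. Integrating (10) against the first measure gives the total-variation bound. Integrating it against the second and using (4) gives $\rho\le\rho_0$. □

The theorem applies to Example 1, and it does not require the posterior to concentrate or to be unimodal. However, the constant $\rho_0$ given by the proof deteriorates very quickly with $m$. The next section gives the sharp constant for informative designs.

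## 4. Informative Designs

Define the *effective rank* of the design by
$$r=\min_{H\in\mathcal L\setminus\{0\}}\frac{\|\Omega_*^{-1/2}H\Omega_*^{-1/2}\|_F^2}{\|\Omega_*^{-1/2}H\Omega_*^{-1/2}\|^2}\ \le\ n.$$
If the Fisher information $\mathcal I$ for $\ln\gamma$ at $\gamma^*$ is invertible, then $r\ge2/\max_i(\mathcal I^{-1})_{ii}$. Indeed, when $\Omega_*=I$, the matrix $H=\sum_ic_i\gamma_i^*V_i$ satisfies $\|H\|\le\max_i|c_i|$ and $\|H\|_F^2=2c^\top\mathcal Ic$. Thus $r\to\infty$ whenever all the Cramér–Rao bounds for $\ln\gamma$ tend to zero.

**Theorem 2** (Rate One Half). *In the setting of Theorem 1, let the prior be log-concave and let $0<\eta\le1/4$.*

*(a) If $r\ge r_0(m,B,\delta,\eta)$, then $\rho\le1/2+\eta$ with probability at least $1-\delta$.*

*(b) Suppose that $\Omega(\gamma)\succeq\Omega_*/\kappa$ on $\Gamma$. There is $C_0=C_0(\kappa,\delta,\eta)$ such that the conclusion of (a) holds whenever*
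$$r\ge C_0(d+B)\ln^3(d+B).$$
*On the same event, $\|K^t(\gamma,\cdot)-\pi\|_{TV}\le1/r$ for all $\gamma\in\Gamma$ and all $t\ge C_0\ln^2(2n\chi(\gamma))$.*

For the uniform prior on $[g_0,g_1]^d$, both $\kappa=g_1/g_0$ and $B=\sqrt\kappa$ are independent of $m$. The proof first establishes a local contraction, of the kind known for the Gaussian proximal sampler [20], and then uses Lemma 4.

**Proof.** Put
$$\alpha_1=\frac{(1-3a)^2}{1+a},\qquad\alpha_2=\frac{1+a}{2(1-a)^2},\qquad\lambda=\frac{\alpha_2}{\alpha_1},$$
and choose $a=a(\eta)\le1/10$ so that $\lambda+a\le1/2+\eta$.

*An approximate isometry.* Let $\mathcal X$ be a space of symmetric matrices, of dimension at most $d$, on which $\|H\|_F^2\ge r\|H\|^2/2$. For standard normal $\xi$, put
$$\Xi=\sup_{H\in\mathcal X,\ \|H\|_F=1}\big|\|H\xi\|^2-1\big|.$$
This is the norm of a quadratic form on $\mathcal X$. It is therefore at most twice the maximum over a $1/4$-net of the sphere with at most $9^d$ points. Applying (7) to $H^2$ gives
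$$\Xi\le C\Big(\sqrt{\frac{d+u}r}+\frac{d+u}r\Big)$$
except with probability $2e^{-u}$. Under either hypothesis, we may thus assume that $\mathbb E\Xi\le a\delta/2$. In particular, with probability at least $1-\delta/2$,
$$\big|\|Hy\|^2-\|H\|_F^2\big|\le a\|H\|_F^2\qquad\text{for all }H\in\mathcal L.$$
We work on the intersection of this event with that of Lemma 2.

*A convex neighborhood.* Let $\mathcal C=\{\gamma\in\Gamma:\|A\|_F\le a\sqrt r\}$. On this set, $\|A\|\le a$. The function $D$ increases along rays from $A=0$. By (6), it exceeds $v_1=a^2r/8$ when $\|A\|_F=a\sqrt r$. Hence $S_{v_1}\subset\mathcal C$. Our hypotheses allow us to assume that $v_1\ge v_0$.

On $\mathcal C$, we have $\|Ey\|=\|\Omega^{-1}Ay\|\le2a\sqrt r$. For $H\in\mathcal L$, it follows that
$$\|H\Omega^{-1}y\|\ge\|Hy\|-\|H\|\,\|Ey\|\ge(1-3a)\|H\|_F.$$
The second derivative of $F$ in the direction $H$ therefore satisfies
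$$y^\top\Omega^{-1}H\Omega^{-1}H\Omega^{-1}y\ge\alpha_1\|H\|_F^2.\tag{11}$$

*Contraction of the restricted chain.* Let $K_{\mathcal C}$ and $\pi_{\mathcal C}$ be the kernel and the posterior for the prior restricted to $\mathcal C$. Lipschitz constants refer to the Frobenius norm on $\mathcal L$. Let $T$ be the orthogonal projection of $\phi\phi^\top/2$ onto $\mathcal L$.

Given $T$, the new matrix $A'$ has density proportional to $e^{-F-\langle T,A'\rangle}$ times the image of the restricted prior. Affine images of log-concave measures are log-concave, so by (11) this density is $\alpha_1$-strongly log-concave. The Brascamp–Lieb inequality [21] gives $\operatorname{Var}(h(A')\mid T)\le\operatorname{Lip}(h)^2/\alpha_1$. The function $g(T)=\mathbb E[h(A')\mid T]$ has gradient $-\operatorname{Cov}(h(A'),A'\mid T)$. By Cauchy–Schwarz,
$$\operatorname{Lip}(g)\le\operatorname{Lip}(h)/\alpha_1.$$

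Now fix $\gamma\in\mathcal C$ and write $\phi=\Omega^{-1/2}\xi$. For any smooth Lipschitz $g$, the function $\xi\mapsto g(T)$ is even and has gradient $\Omega^{-1/2}(\nabla g)\Omega^{-1/2}\xi$. An even function has no first-order Hermite term, so its Gaussian variance is at most half of its mean squared gradient. Using the bound on $\mathbb E\Xi$ for $\mathcal X=\Omega^{-1/2}\mathcal L\Omega^{-1/2}$, we get
$$\operatorname{Var}(g(T)\mid\gamma)\le\alpha_2\operatorname{Lip}(g)^2.$$
The derivative of $A\mapsto\mathbb E[g(T)\mid A]$ in the direction $H$ is $-\operatorname{Cov}(g(T),\langle T,H\rangle\mid A)$. Consequently,
$$\operatorname{Lip}(K_{\mathcal C}h)\le\lambda\operatorname{Lip}(h).$$

If $h$ is any bounded function of $\gamma$, then $K_{\mathcal C}h$ depends only on $A$. The same covariance formula gives $\operatorname{Lip}(K_{\mathcal C}h)\le\sqrt{\alpha_2}\|h\|_\infty$. The set of matrices $A$ arising from $\mathcal C$ has diameter at most $2a\sqrt r$, so
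$$\|K_{\mathcal C}^{t+1}h-\pi_{\mathcal C}(h)\|_\infty\le\sqrt r\,\lambda^t\|h\|_\infty.\tag{12}$$
By (4), the rate of $K_{\mathcal C}$ is at most $\lambda$.

*Removing the restriction.* Let $h\in L^2(\pi)$ satisfy $\int_{\mathcal C}h\,d\pi=0$, and put $h_1=h1_{\mathcal C}$ and $h_2=h-h_1$. Since $\bar q\ge\int_{\mathcal C}q_\gamma\,d\pi$,
$$\langle h_1,Kh_1\rangle_\pi\le\pi(\mathcal C)\langle h,K_{\mathcal C}h\rangle_{\pi_{\mathcal C}}\le\lambda\|h_1\|_\pi^2.$$
Outside $\mathcal C$, we have $U>v_0$. Reversibility, the arithmetic–geometric mean inequality and Lemma 4(i) give
$$\langle h_2,Kh_2\rangle_\pi\le\int h_2^2\,\frac{K\Theta}\Theta\,d\pi\le a\|h_2\|_\pi^2.$$
Because $K$ is positive semi-definite,
$$\langle h,Kh\rangle_\pi\le\big(\sqrt\lambda\|h_1\|_\pi+\sqrt a\|h_2\|_\pi\big)^2\le(\lambda+a)\|h\|_\pi^2.$$
For $h_0$ of mean zero, apply this to $h=h_0-c$ with $c=\pi_{\mathcal C}(h_0)$. We obtain
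$$\langle h_0,Kh_0\rangle_\pi+c^2\le(\lambda+a)(\|h_0\|_\pi^2+c^2).$$
As $\lambda+a<1$, this proves that $\rho\le\lambda+a\le1/2+\eta$.

For the last claim, note that $d\le r\le n$. Run the burn-in of Lemma 4(ii). From then on, each iterate lies outside $\mathcal C$ with probability at most $\exp(-2v_1^{1/5})$, as does a draw from $\pi$. The chains $K$ and $K_{\mathcal C}$ can be coupled to agree until the first exit from $\mathcal C$. By (12), the distance to $\pi$ after $t+1$ further steps is at most
$$\sqrt r\,\lambda^t+(t+3)\exp(-2v_1^{1/5}).$$
For $t=\lceil C\ln r\rceil$ and $C_0$ large, this is at most $1/r$. The distance does not increase afterwards. □

**Corollary 1** (Sharpness). *Fix $m$, a positive $\gamma^*$ and independent exponential priors, and let the data follow the model at $\gamma^*$. Along every sequence of designs with $r\to\infty$, the rate $\rho$ converges in probability to $1/2$.*

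**Proof.** Theorem 2(a) gives the upper bound. Here $W$ is linear, so it is at most a fixed multiple of $U$. On the event of Lemma 2, Lemma 4(ii) therefore bounds $\mathbb E_\pi W^2$ independently of the design.

Condition on the direction $\gamma/\|\gamma\|$. The posterior log-density of $\ln\|\gamma\|$ then has derivative $G=F-W-n/2+d$, because $F$ and $W$ are homogeneous of degrees $-1$ and $1$. Integration by parts gives
$$\mathbb E_\pi G=0,\qquad\mathbb E_\pi(FG)=\mathbb E_\pi F,\qquad\mathbb E_\pi G^2=\mathbb E_\pi(F+W).$$
Hence $F\in L^2(\pi)$, $\mathbb E_\pi F\ge n/2-d$ and $\operatorname{Var}_\pi F\ge(\mathbb E_\pi F)^2/\mathbb E_\pi(F+W)$.

By Cauchy–Schwarz, $(x^\top\nabla F)^2\le\frac12F\,x^\top(\nabla^2F)x$ for all $x\in\mathbb R^d$. Also, $\nabla^2\Phi=\nabla^2F$. The Brascamp–Lieb inequality, $\operatorname{Var}h\le\mathbb E[\nabla h^\top(\nabla^2\Phi)^{-1}\nabla h]$, then gives $\operatorname{Var}(F\mid\phi)\le\frac12\mathbb E(F\mid\phi)$. A singular Hessian is handled by adding $\epsilon\|\gamma\|^2$ to $\Phi$ and letting $\epsilon\to0$. Taking $h=F$ in (3), for $n>2d$,
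$$1-\rho\le\frac12+\frac{\mathbb E_\pi W}{n-2d}.$$
Since $n\ge r\to\infty$ and $\delta$ is arbitrary, the result follows. □

## 5. General Priors

Condition (P) excludes some common choices, such as half-Cauchy priors on the standard deviations and untruncated inverse-gamma priors. The next result covers them, with a weaker form of convergence. Its proof combines Lemma 1 with a weak Poincaré inequality [22] and a testing argument in the tradition of Le Cam [23].

**Theorem 3** (Arbitrary Priors). *Let the prior be any probability measure on $(0,\infty)^d$, and draw $y$ from the prior predictive distribution. Let the initial law $\mu$, which may depend on $y$, satisfy $\mu\le\omega\pi$ for a constant $\omega$. There is an absolute constant $C$ such that, for every design and all $t\ge1$,*
$$\mathbb E\,\|\mu K^t-\pi\|_{TV}^2\le\omega\,(Cd)^{3d}\,t^{-1/17}.$$

**Proof.** Let $|h|\le1$ and $g=K^th$. The spectrum of $K$ lies in $[0,1]$, so
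$$\frac12\iint\big(g(\gamma)-g(\gamma')\big)^2k\,d\pi\,d\pi=\langle g,(I-K)g\rangle_\pi\le\frac1t.$$
Lemma 1 gives $\operatorname{Var}_\pi g\le e^{2u}/t+2\pi^{\otimes2}(\beta>u)$. Also, $|\mu(g)-\pi(g)|^2\le\omega\operatorname{Var}_\pi g$. It therefore suffices to prove that
$$\mathbb E\,\pi^{\otimes2}(\beta>u)\le(Cd)^{3d}e^{-u/8},\qquad u\ge1,\tag{13}$$
and to take $u=\frac8{17}\ln t$. The theorem is trivial when this $u$ is less than one.

Measure the distance between two covariance matrices by the affine-invariant metric $\|\ell\|$, with $\ell$ as in (5). By the Gel'fand–Naimark theorem [24, Theorem III.4.5], the vector $\ell$ is $1$-Lipschitz in each matrix for this metric. By (5) and the inequality $\ln\cosh x\ge\frac12\tanh^2x$, so is $\sqrt\beta$.

Choose a maximal $1/10$-separated set of centers in the model. Partition the parameter space into sets $\mathcal P_j$, each within distance $1/10$ of its center. Let $p_j$ be the Gaussian density at center $j$, and let $\beta_{jl}$ be the Bhattacharyya distance between centers $j$ and $l$. Let $\nu_j$ be the prior mass of $\mathcal P_j$, and let $\bar p_j$ be the prior average of $p_\gamma$ over $\mathcal P_j$.

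For $\gamma\in\mathcal P_j$, let $s_i$ be the eigenvalues of $\Omega(\gamma)$ relative to the center. Then
$$\int \frac{p_\gamma^2}{p_j}=\prod_i\big(1-(s_i-1)^2\big)^{-1/2}\le2.$$
The event $\{p_l\ge p_j\}$ has probability at most $e^{-\beta_{jl}}$ under $p_j$. By Cauchy–Schwarz, it has probability at most $\sqrt2e^{-\beta_{jl}/2}$ under $\bar p_j$. The same bound holds for its complement under $\bar p_l$. Consequently,
$$\mathbb E[\pi(\mathcal P_j)\pi(\mathcal P_l)]\le\int\min(\nu_j\bar p_j,\nu_l\bar p_l)\le3(\nu_j+\nu_l)e^{-\beta_{jl}/2}.$$
If $\beta>u$ somewhere on $\mathcal P_j\times\mathcal P_l$, then $\beta_{jl}\ge(\sqrt u-1/5)^2\ge u/2$. The left side of (13) is thus at most
$$6e^{-u/8}\sup_j\sum_le^{-\beta_{jl}/4}.$$

It remains to count centers. If $\beta_{jl}\le x$ with $x\ge1$, then by (5) center $l$ is within distance $Cx$ of center $j$. Transform center $j$ to the identity. Lemma A1, with $M=e^{Cx}$, covers these centers by at most $(Cdx)^d$ cells. Within a cell, transform one member to the identity. Our metric is then equivalent to the Frobenius distance, with absolute constants, on a subset of a space of dimension at most $d$. A volume comparison shows that the cell contains at most $(Cx)^d$ of these centers. Hence
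$$\sum_le^{-\beta_{jl}/4}\le\sum_{x=1}^\infty(Cdx^2)^de^{-(x-1)/4}\le(Cd)^{3d},$$
which proves (13). □

## 6. Conclusions

The surrogate used by PX-CD comes from an auxiliary Gaussian vector with covariance $\Omega^{-1}$. This vector separates any two parameter values exactly as well as the data do, in the Bhattacharyya sense. The random effects can separate them far better, and this is what slows the usual samplers.

For well-specified data, a fixed number of positive components and priors satisfying (P), we showed that the resulting Gibbs sampler has, with high probability, a spectral gap bounded below independently of the design. For log-concave priors on informative designs, the bound on its rate approaches the sharp value $1/2$.

Several questions remain open. We have not determined the best dependence on $m$ in Theorem 1. Our results concern a block update of $\gamma$, and they do not cover updating one component at a time. They also bound the number of iterations only, while the cost of each linear solve still depends on the design. Finally, it would be useful to extend the analysis to the matrix-valued components of multivariate-response models, where Lemma A1 is not available in its present form.

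## Abbreviations

| | |
|---|---|
| DF-GS | Determinant-free Gibbs sampler |
| ECM | Expectation/conditional maximization |
| PX-CD | Parameter-expanded coordinate descent |
| PX-DA | Parameter-expanded data augmentation |

## Appendix A. Uniform Estimates on the Data

We first record a covering property that follows from the positivity of the $\gamma_i$ and the $V_i$.

**Lemma A1.** *For $M\ge2$, the set $\{\gamma:M^{-1}I\preceq\Omega(\gamma)\preceq MI\}$ can be partitioned into at most $(C\ln(dM))^d$ cells, such that $\Omega(\gamma)\preceq3\Omega(\gamma')$ whenever $\gamma$ and $\gamma'$ lie in the same cell.*

**Proof.** Each number $\gamma_i\|V_i\|$ lies in $[0,M]$. Divide this range into $[0,1/(dM)]$ and at most $C\ln(dM)$ dyadic intervals, and take products. The components in the first interval contribute at most $M^{-1}I$ in total. Hence, within a cell,
$$\Omega(\gamma)\preceq2\Omega(\gamma')+M^{-1}I\preceq3\Omega(\gamma').\qquad\square$$

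**Proof of Lemma 2.** *Reduction to a finite set.* Let $(H_j)$ be a Frobenius-orthonormal basis of $\mathcal L$. The sum
$$\sum_j\big[\|H_jy\|^2+(y^\top H_jy-\operatorname{tr}H_j)^2\big]$$
has mean at most $3d$. Put $J=\sqrt{24d/\delta}$. By the Markov and Cauchy–Schwarz inequalities, except with probability $\delta/8$,
$$\|Hy\|\le J\|H\|_F,\qquad|y^\top Hy-\operatorname{tr}H|\le J\|H\|_F\qquad\text{for all }H\in\mathcal L.$$
On $\Gamma_M$, we have $\|A\|_F\le M^2$ and $\|\Omega^{-1}\|\le M$. We also have the identities
$$E-E'=\Omega^{-1}(A'-A)\Omega'^{-1},\qquad Ey=-\Omega^{-1}Ay,$$
$$y^\top Ey-\operatorname{tr}E=-(y^\top Ay-\operatorname{tr}A)-(Ay)^\top Ey+\operatorname{tr}(AE).$$
Moreover, $D$ is a convex function of $E$ with gradient $-A$. It follows that each of $f$, $R$, $N$, $N^2$, $D$ and $y^\top Ey-\operatorname{tr}E$ changes by at most $CJ^2M^7\|A-A'\|_F$ between two points of $\Gamma_M$. This bound does not involve $n$.

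Choose a deterministic net in $\Gamma_M$, with mesh $(CJ^2M^7)^{-1}$ in the distance $\|A-A'\|_F$. It can be taken to have at most $(CJ^2M^9)^d\le e^{CL}$ points. Passing to a nearest net point changes each of the listed quantities by at most one. Since $L\ge1$ and $R\ge1$, it suffices to prove (a)–(d) on the nets.

At each net point we use a bounded number of Gaussian tail bounds, with $u=C_1L$. For a large absolute $C_1$, their total failure probability, over all net points and all $M$, is at most $\delta/4$.

*Parts (a)–(c).* For (a), apply (7) to the positive and negative parts of $E$, noting that the negative part has norm at most one. For (b), apply (7) to $E^2$, using $\|E^2\|_F\le Rf$. For (c), let $\Psi=\psi(E)$. By (6),
$$0\preceq\Psi\preceq(1+\ln M)E^2,\qquad\|\Psi\|_F\le(1+\ln M)f.$$
The lower bound in (7) gives
$$(1+\ln M)N^2\ge y^\top\Psi y\ge D-2(1+\ln M)f\sqrt u.$$

*Part (d).* A small-ball estimate cannot be summed over the fine net, so we apply it only to the cells of Lemma A1. In each cell, choose one matrix and a unit eigenvector $z$ for its smallest eigenvalue. For every $\gamma$ in that cell,
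$$z^\top\Omega z\le9\lambda_{\min}(\Omega)=9/s,\qquad s=\|\Omega^{-1}\|.$$
Put $\theta=c_{d,\delta}(\ln M)^{-d-2}$. We have $\mathbb P(|z^\top y|<\theta)\le\theta$, and $\sum_M(\ln M)^{-2}<\infty$ over powers of two. For small $c_{d,\delta}>0$, except with probability $\delta/8$, we thus have $|z^\top y|\ge\theta$ for every $M$ and every cell.

At a net point, take the vector $z$ of its cell and define the deterministic quantities
$$\tau=\frac{\theta^2s}{18u},\qquad x=(\Omega^{-1}+\tau I)^{-1}z.$$
Since $(\Omega^{-1}+\tau I)^2\succeq4\tau\Omega^{-1}$, we have $\|x\|^2\le9/(4\tau s)$. Our last Gaussian tail bound is $|x^\top y|\le\|x\|\sqrt{2u}$. The identity $z^\top y=x^\top Ey+(1+\tau)x^\top y$ then gives
$$\theta\le\|x\|(N+\sqrt{2u})+\tau\|x\|\sqrt{2u}\le\frac{3\sqrt{18u}}{2\theta s}(N+\sqrt{2u})+\frac\theta2.$$
Hence $s\le Cu\theta^{-2}(1+N)$. Since $R\le\max(2,s)$ and $u\le C_{d,\delta}\ln M$, this proves (d). The total failure probability is at most $\delta/2$. □
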